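# GUARANTEED ERROR BOUNDS AND GENERIC CONVERGENCE RATES FOR FINITE ELEMENT SUBGRADIENTS IN OPTIMAL CONTROL OF THE OBSTACLE PROBLEM WITHOUT NONDEGENERACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Clarke subgradient in optimal control of the obstacle problem is determined by an adjoint state that vanishes on the strictly active set. Rauls-Ehlert and Ulbrich obtained a computable and convergent error bound for this adjoint state under a nondegeneracy condition and one of two geometric hypotheses. We remove the nondegeneracy condition. From states of pointwise accuracy $\varepsilon$ for three loads that differ by constants, we construct approximations that converge at every control, and a computable bound that is valid on every level. The bound tends to zero exactly under strict complementarity. A variant, valid on sufficiently fine levels, tends to zero under weakened forms of the two geometric hypotheses. For bounded adjoint right-hand sides, error and bound have order $\varepsilon^{1/4}$ at almost every member of any uniformly increasing family of loads. For bounded data on convex polytopes in two and three dimensions, with quasi-uniform weakly acute meshes, the usual discrete adjoint state converges in the energy norm with order $(h|\log h|)^{1/2}$, again at almost every member. An example shows that the exponent $1/2$ is sharp, and that no error bound computed from inexact data can be both convergent and eventually valid at all controls.

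**Key words.** obstacle problem, optimal control, generalized derivatives, a posteriori error estimates, convergence rates, torsional rigidity

**AMS subject classifications.** 35R35, 49J40, 49J52, 65N15, 65N30

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded domain, and let $\psi\in H^1(\Omega)$ be such that $K_\psi:=\{z\in H_0^1(\Omega)\mid z\ge\psi\}$ is nonempty. A control $u\in U$ determines the load $\zeta=f(u)\in H^{-1}(\Omega)$, and the state $y=S(u)$ solves

$$\text{Find } y\in K_\psi:\quad \langle-\Delta y-\zeta,z-y\rangle\ge0\quad\forall z\in K_\psi. \tag{COP}$$

For a continuously differentiable $J\colon H_0^1(\Omega)\times U\to\mathbb R$, consider

$$\min_{u\in U}\ \hat J(u):=J(S(u),u). \tag{OCP}$$

Inexact bundle methods for (OCP), such as [9], need Clarke subgradients of $\hat J$ with a controlled error. One subgradient is given by the solution $q$ of $-\Delta q=J_y(y,u)$ with zero boundary values on $\Omega\setminus A_{\mathrm s}$, where $A_{\mathrm s}$ is the strictly active set.

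The closest earlier result is due to Rauls-Ehlert and Ulbrich [19, Thm. 8.1]. From a discrete state with $L^\infty$-error at most $\varepsilon_n$, they construct approximations $q_n\to q$ and a computable bound that holds for large $n$ and tends to zero. They assume that $\zeta\in L^2(\Omega)$, $\psi\in H^2(\Omega)$, state and obstacle are continuous, the free boundary is a null set, and

$$-\Delta\psi-\zeta\ge\eta>0\quad\text{near the active set}. \tag{ND}$$

In addition, either $A_{\mathrm s}$ has positive distance from the weakly active set and each of its components contains a ball of fixed radius, or $A_{\mathrm s}$ is closed with Lipschitz boundary. The Dirichlet problems for $q_n$ are solved exactly. Their experiments indicate the order $\varepsilon_n^{1/4}$, but no rate is proved, and they leave open how (ND) can be avoided.

We answer this question and prove rates. The results are collected in Theorem 8.1 and Corollary 8.2.

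1. Without (ND) or any hypothesis on the active set, we obtain $q_n\to q$ and a bound with explicit constants that holds for every $n$. It tends to zero if and only if the weakly active set has capacity zero.
2. A variant of the bound holds for large $n$ and tends to zero in two situations that contain the two cases of [19]. Neither requires (ND).
3. For bounded adjoint right-hand sides, the order $\varepsilon_n^{1/4}$ holds at almost every member of a uniformly increasing family of loads, for instance at $\zeta+t$ for almost every $t\in\mathbb R$.
4. For bounded data on convex polytopes, these statements include the finite element error of the adjoint equation. On quasi-uniform weakly acute meshes with $d\in\{2,3\}$, the usual discrete adjoint state has order $(h|\log h|)^{1/2}$ for almost every $t$. The exponent is sharp.

The price is that accurate states are needed for the three loads $\zeta$, $\zeta+\delta_n$ and $\zeta+2\delta_n$, whereas [19] uses only the first. Our approximating domains and estimator therefore differ from those of [19]. In place of distances between free boundaries, we estimate differences of torsional rigidities. These control the adjoint error and can be read off from difference quotients of the state.

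Several ingredients are known. Thresholded inactive sets go back to [3, 15]. Monotone perturbations of the control are used to construct generalized derivatives in [16, 17], and the related pointwise convexity of the solution map is exploited in [5]. The comparison of Dirichlet problems on nested sets through torsion functions comes from shape optimization; see [4]. Monotone families are the basis of the generic regularity theory in [6, 13], although we use no result of that theory. For limits of derivatives of penalized problems, see [1].

Sections 2 and 3 treat the continuous and the discrete obstacle problem. The error bound is derived in section 4, and section 5 adapts it to weakly active sets. Section 6 discretizes the adjoint equation, and section 7 estimates the quantities that determine the rates. The main result is stated in section 8. Section 9 contains the example.

**Notation.** We write $a(v,z)=\int_\Omega\nabla v\cdot\nabla z$ and $\|v\|=a(v,v)^{1/2}$. The dual norm is $\|\cdot\|_{-1}$, and $\|\cdot\|_\infty$ is the norm of $L^\infty(\Omega)$. Integrals without a domain are over $\Omega$. Sobolev functions are taken quasi-continuous, and inclusions between quasi-open sets are understood up to capacity zero. For quasi-open $O$, the space $H_0^1(O)$ consists of the functions in $H_0^1(\Omega)$ that vanish quasi-everywhere outside $O$.

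## 2. Properties of the continuous problem

### 2.1. Active sets and Clarke subgradients

Let $y(\zeta)$ solve (COP), and put

$$w(\zeta):=y(\zeta)-\psi\ge0,\qquad \xi(\zeta):=-\Delta y(\zeta)-\zeta\ge0 .$$

The inactive set is $I(\zeta):=\{w(\zeta)>0\}$, and the active set is $A(\zeta):=\Omega\setminus I(\zeta)$. The strictly active set $A_{\mathrm s}(\zeta)$ is the fine support of the measure $\xi(\zeta)$, and $A_{\mathrm w}(\zeta):=A(\zeta)\setminus A_{\mathrm s}(\zeta)$ is the weakly active set. We put $D(\zeta):=\Omega\setminus A_{\mathrm s}(\zeta)$. *Strict complementarity* means that $A_{\mathrm w}(\zeta)$ has capacity zero.

For a closed subspace $W\subseteq H_0^1(\Omega)$ and $\ell\in H^{-1}(\Omega)$, define $G_W\ell\in W$ by $a(G_W\ell,v)=\langle\ell,v\rangle$ for all $v\in W$. The torsion function and the torsional rigidity of $W$ are

$$\tau_W:=G_W1,\qquad T(W):=\int\tau_W=\|\tau_W\|^2=\max_{v\in W}\Big(2\int v-\|v\|^2\Big). \tag{2.1}$$

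For $W\subseteq W'$, orthogonality gives $T(W')-T(W)=\|\tau_{W'}-\tau_W\|^2$. Wherever a subspace is expected, a quasi-open set $O$ stands for $H_0^1(O)$.

We use the following known facts.

- **(F1)** The map $\zeta\mapsto y(\zeta)$ is nondecreasing, and Lipschitz continuous from $H^{-1}(\Omega)$ to $H_0^1(\Omega)$. If $z\in H^1(\Omega)$ satisfies $z\ge\psi$, $-\Delta z\ge\zeta$, and $z\ge0$ on $\partial\Omega$, then $y(\zeta)\le z$. See [11, Ch. II] and [20, Ch. 4].
- **(F2)** We have $I(\zeta)\subseteq D(\zeta)$. A function $v\in H_0^1(\Omega)$ lies in $H_0^1(D(\zeta))$ if and only if $\langle\xi(\zeta),|v|\rangle=0$. See [23, App. A].
- **(F3)** Every quasi-open set satisfies $O=\{\tau_O>0\}$ [18, Thm. 3.9]. If quasi-open sets $O_k$ increase to $O$, then $\bigcup_kH_0^1(O_k)$ is dense in $H_0^1(O)$ [10, Lem. 2.4, Thm. 2.10].

By (F3), strict complementarity is equivalent to $T(D(\zeta))=T(I(\zeta))$.

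Suppose that $f$ is increasing and continuously differentiable. Suppose also that $U$ is a separable ordered Banach space, into which an ordered Banach space whose positive cone has interior points embeds densely and monotonically. An example is $U=L^2(\Omega)$ with $f(u)=u$. Then

$$f'(u)^*q+J_u(y,u),\qquad q:=G_{D(\zeta)}J_y(y,u), \tag{2.2}$$

is a Clarke subgradient of $\hat J$ at $u$ [19, Thm. 2.3]. Replacing $(y,q)$ by $(y_n,q_n)$ changes it by at most $\|f'(u)\|\,\|q-q_n\|+\|J_u(y,u)-J_u(y_n,u)\|_{U^*}$. We therefore estimate $\|q-q_n\|$. The hypotheses on $U$ and $f$ are needed only for this interpretation.

### 2.2. Comparison of Dirichlet problems

For closed subspaces $W,W'$, for $s\ge0$ and for $\ell\in H^{-1}(\Omega)$, set

$$\varrho(W,W'):=\sup_{\|g\|_\infty\le1}\|G_Wg-G_{W'}g\|,\qquad \mathcal K(s,\ell):=\inf_{g\in L^\infty(\Omega)}\big(\|\ell-g\|_{-1}+s\|g\|_\infty\big).$$

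The function $\varrho$ satisfies the triangle inequality. The functional $\mathcal K$ is nondecreasing in $s$ and $1$-Lipschitz in $\ell$. By density it tends to zero as $s\to0$, and $\mathcal K(s,\ell)\le s\|\ell\|_\infty$ for bounded $\ell$.

**Lemma 2.1.** *Let $O$ and $O_-\subseteq O_+$ be quasi-open.*

1. *Let $v\in H_0^1(O)$ and $0\le z\in H_0^1(\Omega)$. If $a(v-z,\phi)\le0$ for all $0\le\phi\in H_0^1(O)$, then $v\le z$. In particular, $0\le G_{O_-}\ell\le G_{O_+}\ell$ for $\ell\ge0$.*
2. *If the closed subspaces $W,W'$ lie between $H_0^1(O_-)$ and $H_0^1(O_+)$, then $\varrho(W,W')^2\le T(O_+)-T(O_-)$.*
3. *For $c>0$, we have $T(\{\tau_O>c\})\ge T(O)-c|\Omega|$.*
4. *For all closed subspaces $W,W'$, we have $\|G_W\ell-G_{W'}\ell\|\le\mathcal K(\varrho(W,W'),\ell)$.*

*Proof.* 1. Test with $\phi=(v-z)_+\in H_0^1(O)$.

2. Put $\Gamma:=G_{O_+}-G_{O_-}$. The vectors $G_W\ell-G_{O_-}\ell\in W$ and $G_{O_+}\ell-G_W\ell$ are orthogonal. Hence $G_W\ell$, and likewise $G_{W'}\ell$, lies on the sphere that has the segment $[G_{O_-}\ell,G_{O_+}\ell]$ as a diameter. This classical hypercircle argument gives

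$$\|G_W\ell-G_{W'}\ell\|^2\le\|\Gamma\ell\|^2=\langle\ell,\Gamma\ell\rangle. \tag{2.3}$$

By part 1, $\Gamma$ preserves positivity. For $|\ell|\le1$ we thus have $|\Gamma\ell|\le\Gamma1$, and the right-hand side is at most $\int\Gamma1=T(O_+)-T(O_-)$.

3. The function $v=(\tau_O-c)_+$ lies in $H_0^1(\{\tau_O>c\})$, and $\|v\|^2=a(\tau_O,v)=\int v$. By (2.1), $T(\{\tau_O>c\})\ge\int v\ge T(O)-c|\Omega|$.

4. With $O_-=\emptyset$ and $O_+=\Omega$, (2.3) shows that $G_W-G_{W'}$ has norm at most one from $H^{-1}(\Omega)$ to $H_0^1(\Omega)$. Now split $\ell=(\ell-g)+g$. ∎

### 2.3. Dependence on the load

The next two lemmas are versions of monotonicity, convexity and continuity properties used in [5, 16, 17]. We include short proofs.

**Lemma 2.2.** *Let $\zeta,\ell\in H^{-1}(\Omega)$ with $\ell\ge0$. Put $\zeta':=\zeta+\ell$ and $z:=y(\zeta')-y(\zeta)$. Then $\xi(\zeta')\le\xi(\zeta)$, $I(\zeta)\subseteq I(\zeta')$, $D(\zeta)\subseteq D(\zeta')$, and*

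$$0\le z\le w(\zeta'),\qquad -\Delta z\le\ell,\qquad G_{D(\zeta)}\ell\le z\le G_{I(\zeta')}\ell .$$

*Proof.* By (F1) and $w(\zeta)\ge0$, we have $0\le z\le w(\zeta')$. Hence $I(\zeta)\subseteq I(\zeta')$ and $z\in H_0^1(I(\zeta'))$. Write $\xi,\xi'$ for the two multipliers, so that $-\Delta z=\ell+\xi'-\xi$.

Let $0\le\phi\in H_0^1(\Omega)$ and $\phi_k:=(\phi-kz)_+$. The difference $\phi-\phi_k=\min(\phi,kz)$ lies in $H_0^1(I(\zeta'))$. By (F2),

$$\langle\xi',\phi\rangle=\langle\xi',\phi_k\rangle\le\langle\xi,\phi\rangle+\int_{\{\phi>kz\}}\big(\nabla z\cdot\nabla\phi-k|\nabla z|^2\big)\le\langle\xi,\phi\rangle+\frac{\|\phi\|^2}{4k}.$$

Letting $k\to\infty$ gives $\xi'\le\xi$. This implies $-\Delta z\le\ell$ and, by (F2), $D(\zeta)\subseteq D(\zeta')$. For $0\le\phi\in H_0^1(D(\zeta))$ we have $a(z,\phi)=\langle\ell+\xi',\phi\rangle\ge\langle\ell,\phi\rangle$. The last two inequalities now follow from Lemma 2.1(1). ∎

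From now on $\zeta$ is fixed. A superscript $t\in\mathbb R$ refers to the load $\zeta+t$, as in $y^t,w^t,\xi^t,I^t,D^t$, and is omitted for $t=0$. For $s<t$, Lemma 2.2 and (F3) give

$$\tau_{D^s}\le\frac{y^t-y^s}{t-s}\le\tau_{I^t},\qquad (t-s)\,\tau_{D^s}\le w^t,\qquad I^s\subseteq D^s\subseteq I^t. \tag{2.4}$$

For $\delta>0$, define the nonnegative, nondecreasing functions

$$\omega_+(\delta):=T(I^\delta)-T(D),\qquad\omega_-(\delta):=T(I)-T(D^{-\delta}),\qquad\omega(\delta):=T(I^\delta)-T(D^{-\delta}).$$

**Lemma 2.3.** *For every $\zeta\in H^{-1}(\Omega)$, we have $\omega_\pm(\delta)\to0$ as $\delta\downarrow0$.*

*Proof.* Along a subsequence, $\tau_k:=\tau_{I^{1/k}}$ converges weakly in $H_0^1(\Omega)$ to some $\tau\ge0$. We have $\langle\xi^{1/k},\tau_k\rangle=0$ and $\xi^{1/k}\to\xi$ in $H^{-1}(\Omega)$. Thus $\tau\in H_0^1(D)$ by (F2). By (2.1) and weak lower semicontinuity,

$$T(D)\ge2\int\tau-\|\tau\|^2\ge\lim_kT(I^{1/k}).$$

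This proves the claim for $\omega_+$.

The functions $w^{-1/k}$ increase and converge to $w$ in $H^1(\Omega)$, hence quasi-everywhere. So the sets $I^{-1/k}$ increase to $I$. By (F3) and (2.1), $\omega_-(1/k)\le T(I)-T(I^{-1/k})\to0$. ∎

## 3. Properties of the discrete problem

### 3.1. Discrete states and their accuracy

Let $\mathbb V_n$ be the continuous piecewise affine functions on a conforming simplicial mesh of size $h_n\to0$. Put $\mathbb V_n^0:=\mathbb V_n\cap H_0^1(\Omega)$, and let $\phi_p$ be the hat function of the node $p$. For continuous $\psi$, let $K_n$ consist of the functions in $\mathbb V_n^0$ that are at least $\psi$ at the nodes. The discrete problem with load $\zeta+t$ is

$$\text{Find } y_n^t\in K_n:\quad a(y_n^t,z-y_n^t)\ge\langle\zeta+t,z-y_n^t\rangle\quad\forall z\in K_n. \tag{DOP}$$

In sections 4 and 5, the approximate states may come from any method with the following properties.

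**Assumption 3.1.** *There are $\varepsilon_n\in(0,1)$ and $\delta_n\in(0,\frac12]$ with $\delta_n\to0$ and $\sigma_n:=|\Omega|\varepsilon_n/\delta_n\to0$. For $t\in\{0,\delta_n,2\delta_n\}$, the functions $y_n^t\in H_0^1(\Omega)$ satisfy*

$$\{w^t>2\varepsilon_n\}\subseteq I_n^t:=\{y_n^t>\psi+\varepsilon_n\}\subseteq I^t,\qquad\Big|\int(y_n^t-y^t)\Big|\le|\Omega|\varepsilon_n. \tag{3.1}$$

*Moreover, $y_n:=y_n^0\to y$ in $H_0^1(\Omega)$.*

Condition (3.1) follows from $\|y_n^t-y^t\|_\infty\le\varepsilon_n$, which is the bound assumed in [19] for $t=0$. The standard choice is $\delta_n=\sqrt{\varepsilon_n}$.

To discretize the adjoint equation, we need bounded data.

**Assumption 3.2.** *The domain is a convex polytope, and the meshes are shape regular. We have $\zeta,\Delta\psi\in L^\infty(\Omega)$, $\psi\in C(\overline\Omega)$, and $\psi<0$ on $\partial\Omega$. The functions $y_n^t$ solve (DOP). Whenever Assumption 3.1 is also imposed, $\varepsilon_n\ge h_n^2$.*

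In estimates under this assumption, $C$ depends only on $\Omega$, $\psi$, a bound for $\|\zeta\|_\infty$, and the regularity constants of the meshes.

Let $\|\zeta'-\zeta\|_\infty\le1$. The Lewy–Stampacchia inequality $0\le\xi(\zeta')\le(-\Delta\psi-\zeta')_+$ [20, Ch. 5] gives

$$\|\xi(\zeta')\|_\infty+\|\Delta y(\zeta')\|_\infty+\|\Delta w(\zeta')\|_\infty\le C. \tag{3.2}$$

On a convex domain, $\|v\|_{H^2(\Omega)}\le C\|\Delta v\|_{L^2(\Omega)}$ for $v\in H_0^1(\Omega)$ with $\Delta v\in L^2(\Omega)$ [8, Ch. 3], and $v\in C(\overline\Omega)$ if $\Delta v$ is bounded. Since $y(\zeta')\ge-(\|\zeta\|_\infty+1)\tau_\Omega$, there are an open set $\Omega_0\Subset\Omega$ and $c_0>0$, independent of $\zeta'$, such that

$$w(\zeta')\ge c_0\quad\text{on }\overline\Omega\setminus\Omega_0. \tag{3.3}$$

By (3.2) and Harnack's inequality [7, Thms. 8.17, 8.18], there is $r_0>0$ with

$$\max_{\overline{B_r(x)}}w(\zeta')\le C\big(w(\zeta')(x)+r^2\big)\qquad(x\in\Omega_0,\ r\le r_0). \tag{3.4}$$

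### 3.2. Pointwise estimates on weakly acute meshes

A mesh is *weakly acute* if $a(\phi_p,\phi_{p'})\le0$ for all distinct nodes. Testing with the nodal positive part then gives the discrete maximum principle:

**(DMP)** Let $v\in\mathbb V_n$, and let $N$ be a set of interior nodes. If $a(v,\phi_p)\le0$ for $p\in N$ and $v\le0$ at all other nodes, then $v\le0$.

The next lemma is the barrier argument of Baiocchi and Nitsche [2, 14], arranged so that corner singularities do not enter.

**Lemma 3.3.** *Let Assumption 3.2 hold with $d\in\{2,3\}$ and quasi-uniform, weakly acute meshes. There is a constant $C_*$ such that, for large $n$ and all $|t|\le1$, (3.1) holds with $\varepsilon_n=C_*h_n^2|\log h_n|^2$. Moreover, $\|y^t-y_n^t\|\le Ch_n|\log h_n|^2$.*

*Proof.* Write $h=h_n$, and let $\bar y\in\mathbb V_n^0$ be the Ritz projection of $y^t$. The $H^2$-bound gives the standard estimates

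$$\|y^t-\bar y\|\le Ch,\qquad\|y^t-\bar y\|_{L^2(\Omega)}\le Ch^2,\qquad\|y^t-\bar y\|_\infty\le Ch^{2-d/2}.$$

For $\Omega_0\Subset\Omega_1\Subset\Omega$, the interior estimate of Schatz and Wahlbin [21] reads

$$\rho:=\|y^t-\bar y\|_{L^\infty(\Omega_0)}\le C|\log h|\min_{v\in\mathbb V_n}\|y^t-v\|_{L^\infty(\Omega_1)}+C\|y^t-\bar y\|_{L^2(\Omega)}.$$

By (3.2) and the Calderón–Zygmund inequality, the $W^{2,s}$-norm of $y^t$ near $\overline{\Omega_1}$ is at most $Cs$ for $s\ge2$. The interpolation error on $\Omega_1$ is thus at most $Csh^{2-d/s}$. Taking $s=|\log h|$ gives $\rho\le Ch^2|\log h|^2$.

For large $n$, (3.3) implies $\bar y+\rho\ge\psi$ on $\overline\Omega$. At interior nodes with $y_n^t(p)>\psi(p)$, we have $a(y_n^t-\bar y,\phi_p)=-\langle\xi^t,\phi_p\rangle\le0$. Thus $y_n^t\le\bar y+\rho$ by (DMP).

Conversely, $a(\bar y-y_n^t,\phi_p)\le0$ at interior nodes with $\langle\xi^t,\phi_p\rangle=0$. At any other interior node, $w^t$ vanishes somewhere in $\operatorname{supp}\phi_p$. By (3.3) and (3.4), $w^t(p)\le Ch^2$ and $p\in\Omega_0$, so that $\bar y(p)-y_n^t(p)\le\rho+Ch^2$. A second application of (DMP) yields

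$$\|y_n^t-\bar y\|_\infty\le\rho+Ch^2 .$$

For suitable $C_*$, this gives the integral bound in (3.1) and $|y^t-y_n^t|\le\varepsilon_n$ on $\Omega_0$. Outside $\Omega_0$ we have $w^t>0$ and $y_n^t-\psi\ge c_0/2>\varepsilon_n$ for large $n$. The inclusions in (3.1) follow. The inverse inequality, applied to $y_n^t-\bar y$, gives the energy estimate. ∎

## 4. Error estimates for approximate Clarke subgradients

In this section only Assumption 3.1 is used. We approximate $I$ and $D$ by

$$I_n:=\{y_n>\psi+\varepsilon_n\},\qquad D_n:=I_n^{\delta_n}=\{y_n^{\delta_n}>\psi+\varepsilon_n\}. \tag{4.1}$$

The second inequality in (2.4) is a growth estimate for the state that holds for all data. It takes the place of the quadratic growth that follows from (ND).

**Lemma 4.1.** *Let $t\in\{0,\delta_n\}$, and let $O$ be quasi-open with $D^{t-\delta_n}\subseteq O\subseteq I^t$. Then*

$$T(I_n^t)\ge T(D^{t-\delta_n})-2\sigma_n,\qquad\varrho(O,I_n^t)^2\le T(I^t)-T(D^{t-\delta_n})+2\sigma_n .$$

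*In particular,*

$$\varrho(D,D_n)^2\le\omega_+(\delta_n)+2\sigma_n,\qquad0\le T(I)-T(I_n)\le\omega_-(\delta_n)+2\sigma_n. \tag{4.2}$$

*Proof.* Put $O_-:=\{\tau_{D^{t-\delta_n}}>2\varepsilon_n/\delta_n\}\subseteq O$. By (2.4) and (3.1),

$$O_-\subseteq\{w^t>2\varepsilon_n\}\subseteq I_n^t\subseteq I^t.$$

Lemma 2.1(3) gives $T(O_-)\ge T(D^{t-\delta_n})-2\sigma_n$. This proves the first estimate. The second follows from Lemma 2.1(2) with $O_+=I^t$. ∎

To make (4.2) computable, we define for a closed subspace $W$

$$\Theta_n(W):=\frac1{\delta_n}\int\big(y_n^{2\delta_n}-y_n^{\delta_n}\big)+4\sigma_n-T(W). \tag{4.3}$$

Given the states, its evaluation requires one linear problem in $W$.

**Lemma 4.2.** *For every closed subspace $W$,*

$$T(I^{\delta_n})+2\sigma_n\le\Theta_n(W)+T(W)\le T(I^{2\delta_n})+6\sigma_n. \tag{4.4}$$

*Consequently, $\omega_+(\delta_n)+2\sigma_n\le\Theta_n(W)$ whenever $W\subseteq H_0^1(D)$. For any sequence of closed subspaces, $\Theta_n(W_n)\to0$ if and only if $T(W_n)\to T(D)$.*

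*Proof.* By (2.4),

$$T(I^{\delta_n})\le T(D^{\delta_n})\le\frac1{\delta_n}\int\big(y^{2\delta_n}-y^{\delta_n}\big)\le T(I^{2\delta_n}).$$

Passing to the approximate states changes the quotient by at most $2\sigma_n$. This proves (4.4). Both outer terms in (4.4) tend to $T(D)$ by Lemma 2.3. ∎

## 5. Discrete inner approximations of the complement of the strictly active set

The choice $W=H_0^1(I_n)$ in Lemma 4.2 is always admissible, but it misses the weakly active set. We now construct larger subsets of $D$ by detecting the mass of the multiplier. Put $\Sigma:=\operatorname{supp}\xi$, so that $A_{\mathrm s}\subseteq\Sigma\subseteq\overline{A_{\mathrm s}}$.

**Assumption 5.1.** *We have $y,y_n,\psi\in C(\overline\Omega)$, $y>\psi$ on $\partial\Omega$, and $\|y-y_n\|_\infty\le\varepsilon_n$. One of the following holds.*

- **(G1)** *Up to capacity zero, $A_{\mathrm s}$ is a union of finitely many connected components of $A$.*
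- **(G2)** *Up to capacity zero, $A_{\mathrm s}=\Sigma$. There are $c,m>0$ such that $\xi(B_r(x)\cap\Omega)\ge cr^m$ for all $x\in\Sigma$ and $0<r\le1$.*

*Remark 5.2.* Both cases of [19, Thm. 8.1] are covered. In the first, $A_{\mathrm s}$ is open and closed in $A$, and the ball condition bounds the number of its components. This gives (G1). In the second, $\xi=-\Delta\psi-\zeta\ge\eta$ almost everywhere on $A$ by [19, (6.3)] and (ND). The interior cone condition then gives (G2) with $m=d$. Condition (G2) also allows cusps of finite order and multipliers that vanish to finite order.

Fix $\varphi\in C_c^\infty(B_1(0))$ with $0\le\varphi\le1$ and $\varphi=1$ on $B_{1/2}(0)$. Put $c_\varphi:=\|\Delta\varphi\|_{L^1}$, $r_n:=1/|\log\varepsilon_n|$ and $\varphi_{x,n}:=\varphi((\cdot-x)/r_n)$. Define

$$M_n:=\big\{x\in\Omega\ \big|\ \operatorname{dist}(x,\partial\Omega)>r_n,\ \langle-\Delta y_n-\zeta,\varphi_{x,n}\rangle>c_\varphi\varepsilon_nr_n^{d-2}\big\}.$$

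In case (G1), let $E_n$ be the closure of the union of those components of

$$A_n:=\{x\in\overline\Omega\mid y_n(x)\le\psi(x)+\varepsilon_n\}$$

that meet $M_n$. The idea of selecting components is taken from [19, (7.2)]. In case (G2), let $E_n:=\overline{M_n}$. In both cases put $O_n:=\Omega\setminus E_n$. The constants $c$ and $m$ need not be known.

**Lemma 5.3.** *Under Assumptions 3.1 and 5.1, $O_n\subseteq D$ for large $n$, and $T(O_n)\to T(D)$.*

*Proof.* The sets $\Sigma\subseteq A$ are compact subsets of $\Omega$. Integration by parts gives

$$|\langle-\Delta y_n-\zeta-\xi,\varphi_{x,n}\rangle|\le c_\varphi\varepsilon_nr_n^{d-2}.$$

Hence every point of $M_n$ lies within distance $r_n$ of $\Sigma$. Moreover, for large $n$,

$$x\in\Sigma,\quad\xi(B_{r_n/2}(x))>2c_\varphi\varepsilon_nr_n^{d-2}\quad\Longrightarrow\quad x\in M_n. \tag{5.1}$$

Note that $\varepsilon_n$ decays faster than every power of $r_n$.

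We claim that there is a compact set $E\subset\Omega$, equal to $A_{\mathrm s}$ up to capacity zero, such that for every open $\mathcal U\supseteq E$,

$$E\subseteq E_n\subseteq\mathcal U\quad\text{for large }n. \tag{5.2}$$

In case (G2), the preceding observations prove this with $E=\Sigma$.

In case (G1), let $E=C_1\cup\dots\cup C_k$ be the given union of components. Since $\xi$ does not charge sets of capacity zero, $\Sigma\subseteq E$. A component $C_i$ with $\xi(C_i)=0$ has a neighborhood of $\xi$-measure zero. It is then disjoint from $A_{\mathrm s}$, so it has capacity zero and can be omitted.

By the differentiation theorem for measures, $\liminf_{r\to0}r^{-d}\xi(B_r(x))>0$ for $\xi$-almost every $x$. Each remaining $C_i$ contains such a point, and by (5.1) this point lies in $M_n$ for large $n$. As $C_i\subseteq A\subseteq A_n$ is connected, $E\subseteq E_n$ follows.

In a compact metric space, every component has a neighborhood basis of sets that are both open and closed. Hence $A$ splits into disjoint compact sets $A'$ and $A''$ with $E\subseteq A'\subseteq\mathcal U$. Choose disjoint open neighborhoods $\mathcal U'$ and $\mathcal U''$ of these sets with $\overline{\mathcal U'}\subseteq\mathcal U$. For large $n$, we have $A_n\subseteq\{w\le2\varepsilon_n\}\subseteq\mathcal U'\cup\mathcal U''$ and $M_n\subseteq\mathcal U'$. Thus $E_n\subseteq\overline{\mathcal U'}$, which proves (5.2).

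By (5.2), $O_n\subseteq D$ for large $n$, and every $v\in C_c^\infty(\Omega\setminus E)$ eventually lies in $H_0^1(O_n)$. These functions are dense in $H_0^1(D)$, so (2.1) gives $T(O_n)\to T(D)$. ∎

## 6. Finite element approximation of the adjoint equation

In this section Assumptions 3.1 and 3.2 hold. For quasi-open $O$, let $\mathbb V_n(O)$ be the span of the hat functions that belong to $H_0^1(O)$. We do not know any $H^2$-regularity of the adjoint state on its domain. We therefore approximate a difference quotient of the state, which lies in $H^2(\Omega)$.

**Lemma 6.1.** *For $t\in\{0,\delta_n\}$,*

$$\varrho\big(I^t,\mathbb V_n(I_n^t)\big)^2\le C\big(T(I^t)-T(D^{t-\delta_n})+\sigma_n\big).$$

*In particular,*

$$\varrho(D,\mathbb V_n(D_n))^2\le C(\omega_+(\delta_n)+\sigma_n),\qquad0\le T(I)-T(\mathbb V_n(I_n))\le C(\omega_-(\delta_n)+\sigma_n). \tag{6.1}$$

*Proof.* We drop the index of $h,\varepsilon,\delta,\sigma$. Since $\varrho^2\le T(\Omega)$ and $\sigma\ge|\Omega|\varepsilon$, it suffices to treat small $\varepsilon$. As $h^2\le\varepsilon$, we may assume $2\varepsilon<c_0$ and $2h\le r_0$. By splitting into positive and negative parts, it suffices to consider right-hand sides $0\le\ell\le1$. Put

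$$\zeta':=\zeta+t-\delta\ell,\qquad Q:=\frac{y^t-y(\zeta')}\delta,\qquad\mu:=\frac{\xi(\zeta')-\xi^t}\delta .$$

Lemma 2.2, the inclusion $D^{t-\delta}\subseteq D(\zeta')$ and (3.2) give

$$0\le G_{D^{t-\delta}}\ell\le Q\le w^t/\delta,\qquad-\Delta Q=\ell-\mu,\qquad0\le\mu\le C/\delta. \tag{6.2}$$

In particular, $Q\in H_0^1(I^t)$ and $\|Q\|^2\le\int\ell Q$. With the estimate following (2.3), we obtain

$$\|G_{I^t}\ell-Q\|^2\le\int\ell\,(G_{I^t}\ell-Q)\le\int\ell\,(G_{I^t}-G_{D^{t-\delta}})\ell\le T(I^t)-T(D^{t-\delta}). \tag{6.3}$$

Next, test the equation for $Q$ with $\min(kQ,1)$ and let $k\to\infty$. This gives $\int_{\{Q>0\}}(\ell-\mu)\ge0$. Since $Q\in H^2(\Omega)$, we have $\ell=\mu$ almost everywhere on $\{Q=0\}$. Thus $\int\mu\le|\Omega|$, and

$$\|Q\|_{H^2(\Omega)}^2\le C\int(\ell-\mu)^2\le C\Big(|\Omega|+\|\mu\|_\infty\int\mu\Big)\le\frac C\delta. \tag{6.4}$$

Let $p$ be an interior node with $\phi_p\notin H_0^1(I_n^t)$. By (3.1), there is $x\in\operatorname{supp}\phi_p$ with $w^t(x)\le2\varepsilon$. By (3.3), (3.4) and (6.2),

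$$Q\le\theta:=C_1\varepsilon/\delta\quad\text{on }\operatorname{supp}\phi_p,$$

with a constant $C_1$ independent of $p$.

Let $\Pi\colon H_0^1(\Omega)\to\mathbb V_n^0$ be the Scott–Zhang operator [22]. It is linear and satisfies $\|\Pi v\|\le C\|v\|$ and $\|v-\Pi v\|\le Ch\|v\|_{H^2(\Omega)}$. Its value at $p$ depends only on the restriction of $v$ to $\operatorname{supp}\phi_p$. Therefore $v_n:=\Pi\big((Q-\theta)_+\big)$ lies in $\mathbb V_n(I_n^t)$, and

$$Q-v_n=(Q-\Pi Q)+\Pi\min(Q,\theta).$$

By (6.2), $\|\min(Q,\theta)\|^2=a(Q,\min(Q,\theta))\le\theta|\Omega|$. Together with (6.4), this yields

$$\|Q-v_n\|^2\le C(h^2+\varepsilon)/\delta\le C\sigma .$$

The Galerkin solution is the best approximation of $G_{I^t}\ell$ in $\mathbb V_n(I_n^t)\subseteq H_0^1(I^t)$. So the first assertion follows from (6.3).

For (6.1), use $\varrho(D,I^\delta)^2\le\omega_+(\delta)$ and $T(I)-T(\mathbb V_n(I_n))\le\varrho(I,\mathbb V_n(I_n))^2$. ∎

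The usual discrete adjoint state involves neither a threshold nor a shift. Let $N_n$ be any set of interior nodes with

$$\{p\mid y_n(p)>\psi(p)\}\subseteq N_n\subseteq\{p\mid a(y_n,\phi_p)=\langle\zeta,\phi_p\rangle\},$$

where $p$ ranges over the interior nodes. Put $\mathbb W_n:=\operatorname{span}\{\phi_p\mid p\in N_n\}$. Thus weakly active nodes may be assigned arbitrarily.

**Lemma 6.2.** *On weakly acute meshes, $\varrho(D,\mathbb W_n)^2\le C\,\Theta_n(\mathbb V_n(I_n))$.*

*Proof.* Let $W\subseteq W'$ be spanned by interior hat functions. By (DMP), $0\le G_W\ell\le G_{W'}\ell$ for $\ell\ge0$. The proof of Lemma 2.1(2) therefore gives

$$\varrho(W,W')^2\le T(W')-T(W). \tag{6.5}$$

Applying (DMP) with the interior nodes at which $y_n>\psi$ shows that $y_n\le y_n^{\delta_n}$. Applying it with $N_n$ then shows that $\delta_n\tau_{\mathbb W_n}\le y_n^{\delta_n}-y_n$. By (3.1) and (2.4),

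$$T(\mathbb W_n)\le T(I^{\delta_n})+2\sigma_n .$$

The same bound holds for $T(\mathbb V_n(D_n))$, because $D_n\subseteq I^{\delta_n}$.

Both $\mathbb W_n$ and $\mathbb V_n(D_n)$ contain $V:=\mathbb V_n(I_n)$. By (6.5) and (4.4), each has $\varrho$-distance at most $\Theta_n(V)^{1/2}$ from $V$. By (6.1) and Lemma 4.2, $\varrho(D,\mathbb V_n(D_n))^2\le C\Theta_n(V)$. The triangle inequality completes the proof. ∎

## 7. Decay of the torsion gaps

The convergence rates are determined by $\omega$ and $\omega_+$. We call a family of loads $(\zeta_t)_{t\in P}$, indexed by an open interval $P$, *uniformly increasing* if $\zeta_t-\zeta_s\ge t-s$ for $s<t$. We write $\omega(\zeta_t;\delta)$ to indicate the load.

**Lemma 7.1.** *Let $(\zeta_t)_{t\in P}\subset H^{-1}(\Omega)$ be uniformly increasing. Then strict complementarity holds for all but countably many $t$, and $\omega(\zeta_t;\delta)=O(\delta)$ for almost every $t$. Moreover,*

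$$\int_P\omega(\zeta_t;\delta)\,\mathrm dt\le2\delta\,T(\Omega).$$

*Proof.* By Lemma 2.2, $\Phi(t):=T(I(\zeta_t))$ is nondecreasing. Extend it by $0$ to the left of $P$ and by $T(\Omega)$ to the right. The same lemma and (2.4) give

$$T(D(\zeta_t))-T(I(\zeta_t))\le\omega(\zeta_t;\delta)\le\Phi(t+\delta)-\Phi(t-\delta).$$

The first assertion holds where $\Phi$ is continuous, and the second where $\Phi$ is differentiable. The middle term is a difference of monotone functions of $t$, hence measurable. Integration gives the last assertion. ∎

For a given load, regularity of $A_{\mathrm s}$ yields a rate whatever the weakly active set is.

**Lemma 7.2.** *Suppose that $A_{\mathrm s}=\Sigma\subset\Omega$ is the closure of an open set with Lipschitz boundary, and that $\xi\ge\eta\chi_\Sigma$ for some $\eta>0$. Then $\omega_+(\delta)=O(\delta^{1/2})$. If $\partial\Sigma$ is of class $C^{1,\beta}$ with $\beta>0$, then $\omega_+(\delta)=O(\delta)$.*

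*Proof.* Put $\tau:=\tau_D$, $Q:=(y^\delta-y)/\delta$, $v:=Q-\tau$ and $X:=\int v$. By (2.4), $0\le v\le\tau_\Omega\le C$. Applying (2.4) on $[0,\delta/2]$ and $[\delta/2,\delta]$ gives $\omega_+(\delta/2)\le2X$. It remains to estimate $X$.

Test $-\Delta Q=1+(\xi^\delta-\xi)/\delta$ with $\tau$ and with $Q$. By (F2), this gives $a(v,\tau)=0$ and

$$\|v\|^2+\delta^{-1}\langle\xi,v\rangle=X .$$

Hence $\|v\|^2\le X$ and $\int_\Sigma v\le\delta X/\eta$.

Let $k$ be the normal derivative of $\tau$ on $\partial\Sigma$, taken into $D$. On a Lipschitz domain, a function with zero trace and Laplacian in $L^2$ has its normal derivative in $L^2$ [12, Thm. 4.24]. Applying this after a cutoff near $\Sigma$ gives $k\in L^2(\partial\Sigma)$. In the $C^{1,\beta}$ case, $k$ is bounded [7, Cor. 8.36]. Green's formula gives

$$X=\int v-a(\tau,v)=\int_\Sigma v+\int_{\partial\Sigma}kv .$$

Take $\gamma=2$ in the Lipschitz case and $\gamma=3/2$ in the $C^{1,\beta}$ case. Since $2\gamma-2\ge1$ and $v$ is bounded, the trace inequality in $W^{1,1}$ yields

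$$\int_{\partial\Sigma}v^\gamma\le C\int_\Sigma v^{\gamma-1}(v+|\nabla v|)\le C\Big(\int_\Sigma v\Big)^{1/2}\|v\|\le C\delta^{1/2}X .$$

For $\delta\le\eta/2$, Hölder's inequality now gives $X\le C(\delta^{1/2}X)^{1/\gamma}$. Thus $X\le C\delta^{1/(2\gamma-2)}$. ∎

## 8. Main result

We now combine the preceding estimates.

**Theorem 8.1.** *Let $u\in U$ and $\zeta=f(u)\in H^{-1}(\Omega)$, and let Assumption 3.1 hold. With $I_n,D_n$ from (4.1) and $\Theta_n$ from (4.3), put*

$$\ell:=J_y(y,u),\quad\ell_n:=J_y(y_n,u),\quad q:=G_D\ell,\quad q_n:=G_{D_n}\ell_n,\quad e_n:=\varrho(D,D_n).$$

*Then*

$$\|q-q_n\|\le\min\{\mathcal K(e_n,\ell_n),\mathcal K(e_n,\ell)\}+\|\ell-\ell_n\|_{-1}. \tag{8.1}$$

*In particular, $\|q-q_n\|\le e_n\|\ell_n\|_\infty+\|\ell-\ell_n\|_{-1}$ if $\ell_n$ is bounded. Moreover, the following statements hold.*

1. *We have $e_n^2\le\omega_+(\delta_n)+2\sigma_n\to0$, and $q_n\to q$ in $H_0^1(\Omega)$.*

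2. *For every $n$,*
$$e_n^2\le\Theta_n(I_n)\le\omega(2\delta_n)+8\sigma_n .$$
*The computable quantity $\Theta_n(I_n)$ tends to zero if and only if strict complementarity holds.*

3. *Under Assumption 5.1, $e_n^2\le\Theta_n(O_n)$ for large $n$, and $\Theta_n(O_n)\to0$.*

4. *Let $\delta_n=\sqrt{\varepsilon_n}$, and let $\zeta$ run through a uniformly increasing family $(\zeta_t)_{t\in P}$, each member satisfying Assumption 3.1. Then $\Theta_n(I_n)\to0$ for all but countably many $t$, and*
$$e_n\le\Theta_n(I_n)^{1/2}=O(\varepsilon_n^{1/4})\qquad\text{for almost every }t.$$
*The implied constant depends on $t$. If $\varepsilon_n$ is independent of $t$, then $\Theta_n(I_n)$ has a majorant whose integral over $P$ is at most $(4T(\Omega)+8|\Omega||P|)\sqrt{\varepsilon_n}$.*

5. *In the Lipschitz case of Lemma 7.2, the choice $\delta_n=\varepsilon_n^{2/3}$ gives $e_n=O(\varepsilon_n^{1/6})$. In the $C^{1,\beta}$ case, $\delta_n=\sqrt{\varepsilon_n}$ gives $e_n=O(\varepsilon_n^{1/4})$.*

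*If Assumption 3.2 also holds, all statements remain true with $D_n,I_n,O_n$ replaced by $\mathbb V_n(D_n),\mathbb V_n(I_n),\mathbb V_n(O_n)$, after inserting a factor $C$ in each upper bound for $e_n$ and $\Theta_n$. The integral bound in part 4 then requires the family to be bounded in $L^\infty(\Omega)$.*

*Proof.* Write

$$q-q_n=(G_D-G_{D_n})\ell_n+G_D(\ell-\ell_n)=(G_D-G_{D_n})\ell+G_{D_n}(\ell-\ell_n).$$

Lemma 2.1(4) gives (8.1). Part 1 follows from (4.2), Lemma 2.3 and $\ell_n\to\ell$.

Since $I_n\subseteq D$, part 1 and Lemma 4.2 give $e_n^2\le\Theta_n(I_n)$. The upper bound in part 2 follows from (4.4) and $T(I_n)\ge T(D^{-\delta_n})-2\sigma_n$. By (4.2), $T(I_n)\to T(I)$. Hence $\Theta_n(I_n)\to0$ exactly when $T(I)=T(D)$.

Part 3 follows from part 1 and Lemmas 4.2 and 5.3. Part 4 follows from part 2 and Lemma 7.1, and part 5 from part 1 and Lemma 7.2.

In the fully discrete case, use (6.1) in place of (4.2), together with the identity $\omega=\omega_++\omega_-+T(D)-T(I)$. For part 3 we also need $T(\mathbb V_n(O_n))\to T(D)$. This holds because the nodal interpolants of any $v\in C_c^\infty(\Omega\setminus E)$ converge to $v$ and, by (5.2), lie in $\mathbb V_n(O_n)$ for large $n$. ∎

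By Remark 5.2, part 3 applies in both cases of [19, Thm. 8.1], and part 5 adds a rate in the second. The test problem of [19, sec. 9] has a weakly active circle, and its strictly active set is a disc on which $\xi=4$. Part 5 gives the order $\varepsilon_n^{1/4}$ for our approximation of that problem.

Together with Lemma 3.3, the theorem yields a rate in terms of the mesh size alone.

**Corollary 8.2.** *Let $d\in\{2,3\}$, $U=L^2(\Omega)$ and $f(u)=u$. Let Assumption 3.2 hold for $\zeta=u_0$, with quasi-uniform, weakly acute meshes. For bounded $u$, suppose that $J_y(\cdot,u)$ is locally Lipschitz and $J_y(S(u),u)\in L^\infty(\Omega)$. Then, for almost every $t\in\mathbb R$, the usual discrete adjoint state at $u=u_0+t$ satisfies*

$$\big\|q-G_{\mathbb W_n}J_y(y_n,u)\big\|=O\big(h_n^{1/2}|\log h_n|^{1/2}\big).$$

*It converges to $q$ for all but countably many $t$.*

*Proof.* By Lemma 3.3, Assumption 3.1 holds for large $n$ with $\varepsilon_n=C_*h_n^2|\log h_n|^2$ and $\delta_n=\sqrt{\varepsilon_n}$. The same lemma gives $\|\ell-\ell_n\|_{-1}=O(h_n|\log h_n|^2)$. The error is at most $\varrho(D,\mathbb W_n)\|\ell\|_\infty+\|\ell-\ell_n\|_{-1}$. Now apply Lemma 6.2 and the fully discrete form of Theorem 8.1(4). ∎

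The hypotheses on $J$ hold for $L^2$-tracking functionals with a bounded desired state.

## 9. An example

One family of loads shows the limits of Theorem 8.1. Let $\Omega$ be a convex polytope containing $B_2(0)$. Take $\psi=-1/(4d)$, $J(y,u)=\int y$ and $P=(-\frac14,\frac14)$. Choose pairwise disjoint balls $B_{2R_j}(x_j)\subset B_1(0)$ for $j\ge0$. Put $t_0=-\frac14$, and let $(t_j)_{j\ge1}$ be a dense sequence in $P$. Define

$$\zeta:=-t_j\ \text{ on }B_{R_j}(x_j),\qquad\zeta:=-1\ \text{ elsewhere}.$$

These data satisfy Assumption 3.2. We compute the adjoint state $q^t=\tau_{D^t}$ for $t\in P$.

First, $w(-1+t)=0$ on $B_1(0)$. This follows from (F1) with the comparison functions $\psi+\frac{1-t}{2d}|\cdot-x|^2$, $x\in B_1(0)$. Next, for $t_j<t$ put

$$b_j(t):=R_j\Big(\frac{1-t_j}{1-t}\Big)^{1/d}\in(R_j,2R_j).$$

The integral of $\zeta+t$ over $B_r(x_j)$ is positive for $0<r<b_j(t)$ and zero for $r=b_j(t)$. Hence the radial solution $v_j$ of $-\Delta v_j=\zeta+t$ in $B_{b_j(t)}(x_j)$ with zero boundary values is positive and has zero normal derivative. Extend it by zero.

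The function $w(-1+t)+\sum_{t_j<t}v_j$ lies in $H^1(\Omega)$, is nonnegative, and has the correct boundary values. Its multiplier vanishes on the balls $B_{b_j(t)}(x_j)$ with $t_j<t$. It equals $-\zeta-t\ge0$ on the rest of $B_1(0)$, and $\xi(-1+t)$ outside $B_1(0)$. By complementarity, this function is $w^t$. By (F2), on $B_{2R_j}(x_j)$ we obtain

$$q^t=0\quad\text{if }t<t_j,\qquad q^t=\frac{(b_j(t)^2-|\cdot-x_j|^2)_+}{2d}\quad\text{if }t>t_j. \tag{9.1}$$

**Proposition 9.1.** *For every quasi-uniform sequence of meshes chosen independently of $t$,*

$$\limsup_{n\to\infty}\ h_n^{-1/2}\min_{v\in\mathbb V_n^0}\|q^t-v\|>0\qquad\text{for almost every }t\in P.$$

*Proof.* There is $\kappa>0$ such that each simplex $K$ contains a ball $B_{\kappa h_n}(x_K)$. Let $Z_n(b)$ be the number of simplices with $\big||x_K-x_0|-b\big|\le\kappa h_n/2$.

Let $b=b_0(t)$, and let $n$ be large. By (9.1), each counted simplex contains two balls of radius $\kappa h_n/4$, with $\nabla q^t=0$ on one and $|\nabla q^t|\ge R_0/(2d)$ on the other. Since $\nabla v$ is constant on the simplex,

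$$\min_{v\in\mathbb V_n^0}\|q^t-v\|^2\ge c\,h_n^dZ_n(b_0(t)).$$

A volume comparison shows that $h_n^{d-1}Z_n\le C$ on $b_0(P)$. Let $\mathcal E\subseteq b_0(P)$ be an interval. At least $c|\mathcal E|h_n^{-d}$ simplices meet the shell around $x_0$ whose radii form the middle half of $\mathcal E$. For large $n$, each is counted on a subinterval of $\mathcal E$ of length $\kappa h_n$. By the reverse Fatou lemma,

$$\int_{\mathcal E}\limsup_n h_n^{d-1}Z_n(b)\,\mathrm db\ge c\kappa|\mathcal E|,$$

with $c$ independent of $\mathcal E$. So the integrand is positive almost everywhere. Since $b_0$ is a diffeomorphism, the assertion follows. ∎

The second proposition concerns arbitrary methods that know the load only up to a positive tolerance on each level. The tolerances may decrease arbitrarily fast.

**Proposition 9.2.** *There are no numbers $\lambda_n>0$ and maps $(\tilde q_n,\tilde\eta_n)\colon P\to H_0^1(\Omega)\times[0,\infty)$ with the following property: for every $t\in P$ and every sequence $s_n\in P$ with $|s_n-t|\le\lambda_n$,*

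$$\tilde\eta_n(s_n)\to0\qquad\text{and}\qquad\|q^t-\tilde q_n(s_n)\|\le\tilde\eta_n(s_n)\quad\text{for large }n .$$

*Proof.* Suppose that they exist. Let $P_k$ be the set of $t\in P$ such that $\|q^t-\tilde q_n(s)\|\le\tilde\eta_n(s)$ for all $n\ge k$ and all $s\in P$ with $|s-t|\le\lambda_n$. These sets cover $P$, since otherwise one could choose a sequence $(s_n)$ that violates the bound infinitely often. By Baire's theorem, some $P_k$ is dense in an open interval. This interval contains some $t_j$.

For each $n\ge k$, choose $t',t''\in P_k$ within distance $\lambda_n$ of $t_j$, with $t'<t_j<t''$. By (9.1),

$$2\tilde\eta_n(t_j)\ge\|q^{t''}-q^{t'}\|\ge\frac1d\Big(\int_{B_{R_j}(0)}|x|^2\,\mathrm dx\Big)^{1/2}.$$

This contradicts $\tilde\eta_n(t_j)\to0$. ∎

Thus a convergent error bound requires some restriction on the load, such as strict complementarity, (G1) or (G2), even though the approximations themselves converge for every load.

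## Conclusion

The nondegeneracy condition is not needed to approximate the Clarke subgradient (2.2) or to bound the error. Two additional obstacle problems with shifted loads replace the outer approximation of the adjoint domain. In the setting of Corollary 8.2, the usual discrete adjoint state attains the best possible exponent $1/2$ for almost every constant shift of the control, with no hypothesis on the free boundary. We have not determined whether the logarithmic factor can be removed, or whether Lemma 6.2 holds without the discrete maximum principle.

## References

[1] A. Alphonse and G. Wachsmuth, *Subdifferentials and penalty approximations of the obstacle problem*, arXiv:2412.13029, 2024.

[2] C. Baiocchi, *Estimations d'erreur dans $L^\infty$ pour les inéquations à obstacle*, in Mathematical Aspects of Finite Element Methods, Lecture Notes in Math. 606, Springer, 1977, pp. 27–34.

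[3] C. Baiocchi and G. A. Pozzi, *Error estimates and free-boundary convergence for a finite difference discretization of a parabolic variational inequality*, RAIRO Anal. Numér., 11 (1977), pp. 315–340.

[4] D. Bucur, *Minimization of the $k$-th eigenvalue of the Dirichlet Laplacian*, Arch. Ration. Mech. Anal., 206 (2012), pp. 1073–1083.

[5] C. Christof and G. Wachsmuth, *Semismoothness for solution operators of obstacle-type variational inequalities with applications in optimal control*, SIAM J. Control Optim., 61 (2023), pp. 1162–1186.

[6] A. Figalli, X. Ros-Oton, and J. Serra, *Generic regularity of free boundaries for the obstacle problem*, Publ. Math. Inst. Hautes Études Sci., 132 (2020), pp. 181–292.

[7] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, Berlin, 2001.

[8] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

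[9] L. Hertlein and M. Ulbrich, *An inexact bundle algorithm for nonconvex nonsmooth minimization in Hilbert space*, SIAM J. Control Optim., 57 (2019), pp. 3137–3165.

[10] T. Kilpeläinen and J. Malý, *Supersolutions to degenerate elliptic equation on quasi open sets*, Comm. Partial Differential Equations, 17 (1992), pp. 371–405.

[11] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, SIAM, Philadelphia, 2000.

[12] W. McLean, *Strongly Elliptic Systems and Boundary Integral Equations*, Cambridge University Press, 2000.

[13] R. Monneau, *On the number of singularities for the obstacle problem in two dimensions*, J. Geom. Anal., 13 (2003), pp. 359–389.

[14] J. Nitsche, *$L_\infty$-convergence of finite element approximations*, in Mathematical Aspects of Finite Element Methods, Lecture Notes in Math. 606, Springer, 1977, pp. 261–274.

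[15] R. H. Nochetto, K. G. Siebert, and A. Veeser, *Fully localized a posteriori error estimators and barrier sets for contact problems*, SIAM J. Numer. Anal., 42 (2005), pp. 2118–2135.

[16] A.-T. Rauls and S. Ulbrich, *Computation of a Bouligand generalized derivative for the solution operator of the obstacle problem*, SIAM J. Control Optim., 57 (2019), pp. 3223–3248.

[17] A.-T. Rauls and S. Ulbrich, *On the characterization of generalized derivatives for the solution operator of the bilateral obstacle problem*, SIAM J. Control Optim., 59 (2021), pp. 3683–3707.

[18] A.-T. Rauls and G. Wachsmuth, *Generalized derivatives for the solution operator of the obstacle problem*, Set-Valued Var. Anal., 28 (2020), pp. 259–285.

[19] A.-T. Rauls-Ehlert and S. Ulbrich, *Error estimates for finite element approximations of subgradients of objective functions in optimal control of the obstacle problem*, preprint, TU Darmstadt, 2025.

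[20] J.-F. Rodrigues, *Obstacle Problems in Mathematical Physics*, North-Holland, Amsterdam, 1987.

[21] A. H. Schatz and L. B. Wahlbin, *Interior maximum norm estimates for finite element methods*, Math. Comp., 31 (1977), pp. 414–442.

[22] L. R. Scott and S. Zhang, *Finite element interpolation of nonsmooth functions satisfying boundary conditions*, Math. Comp., 54 (1990), pp. 483–493.

[23] G. Wachsmuth, *Strong stationarity for optimal control of the obstacle problem with control constraints*, SIAM J. Optim., 24 (2014), pp. 1914–1932.
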